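\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ewt}{{\sc ExactWiener-Tree}}

\begin{document}
\sloppy
\title{{\bf The exact Wiener index problem for trees with a prescribed degree sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among the trees with a prescribed degree sequence of length $r$, the smallest and the largest Wiener index can both be computed in polynomial time. We ask which values in between are attained. Deciding this for a given value turns out to be NP-complete, even for values that lie at most $r^{\eps}$ below the maximum.

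Away from the extremes the answer is simple: if the degrees are small and the leaves are numerous, then a single congruence is the only obstruction. For bounded degrees and linearly many leaves this holds up to distance $O(r^2)$ from the two extremes, and at the upper extreme this order is best possible.
\end{abstract}

\section{Introduction}
The \emph{Wiener index} of a tree $T$ is
\[ W(T)~:=~\sum_{\{u,v\}}\dist(u,v), \]
where the sum runs over the unordered pairs of vertices. It goes back to Wiener \cite{Wi}; Dobrynin, Entringer \& Gutman \cite{DEG} survey its theory. In chemical applications the degrees are dictated by the molecular formula. One therefore fixes a \emph{degree sequence}, that is, positive integers $d_1,\ldots,d_r$ with sum $2r-2$, and compares the trees that realize it.

Let $W_{\min}$ and $W_{\max}$ be the extreme Wiener indices of these trees. Wang \cite{Wa} and Zhang \& al \cite{Zh} show that a greedy construction attains $W_{\min}$. \c{C}ela, Schmuck, Wimer \& Woeginger \cite{CSWW} compute $W_{\max}$ in $O(r^2)$ time by means of the \emph{Wiener Max-QAP}, which asks for a permutation $\pi$ that maximizes
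\begin{equation}\label{eq:qap}
\sum_{i=1}^n\sum_{j=1}^n \alpha_{\pi(i)}\,\alpha_{\pi(j)}\,|\beta_i-\beta_j|
\end{equation}
for given integers $\alpha_i\ge0$ and $\beta_i$. Our subject is the values between $W_{\min}$ and $W_{\max}$, which do not seem to have been studied.

\subsection{The exact problem}
A chemist who wants an isomer with a specified index faces the following problem.
\begin{quote}
{\sc Problem:} {\ewt}\\[1ex]
{\sc Input:} A degree sequence $d_1,\ldots,d_r$ and an integer $w$.\\[1ex]
{\sc Question:} Is there a tree $T$ with this degree sequence and $W(T)=w$?
\end{quote}
Without the degree sequence the question is easy, as Wagner \cite{Wag} and Wang \& Yu \cite{WY} prove that all but finitely many positive integers are Wiener indices of trees. Goldman \& al \cite{Go} search for such trees by dynamic programming. They also show that it is NP-complete to reconstruct a tree from the sizes of the parts into which its edges split it; see Gaspers \& al \cite{Ga} for refinements. That problem prescribes a number for every edge, whereas we prescribe only the degrees and one number below $r^3$.

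In Section~\ref{sec:complexity} we prove that {\ewt} is nevertheless NP-complete. The reason lies in the sign condition $\alpha_i\ge0$. With it, the Wiener Max-QAP has a pseudo-polynomial algorithm \cite{CSWW}. We show that without it the problem is strongly NP-hard, and that a signed instance can be hidden in the last digit of the Wiener index, written in a suitable base.

\subsection{The attainable values}
Which Wiener indices occur among \emph{all} trees on $r$ vertices is the inverse interval problem of Krnc \& \v{S}krekovski \cite{KS}. For odd $r$ the index is always even. Sedlar \cite{Se} shows that parity is the only obstruction outside two margins of width $O(r^{5/2})$ at the ends of the range. A recent result of Beker \& Mrazovi\'c \cite[Corollary~5.2]{BM} on Steiner--Wiener indices yields margins of width $O(r^2\log r)$. Both papers reach the different values by changing the degrees of a caterpillar.

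We prove a theorem of this kind for an individual degree sequence. Put $\alpha_i=d_i-1$, and let $q$ be the greatest common divisor of the numbers
\begin{equation}\label{eq:q}
\alpha_i\,(r-2-\alpha_i)\quad(1\le i\le r)\qquad\mbox{and}\qquad 2\alpha_i\alpha_j\quad(1\le i<j\le r).
\end{equation}
We call $w$ \emph{admissible} if $w\equiv(r-1)^2 \pmod q$. Let $\kappa$ be the smallest integer such that no degree exceeds $\kappa$ and at least $r/\kappa$ degrees equal~$1$.

It is easy to see that only admissible values are attained (Section~\ref{sec:core}). In Sections~\ref{sec:gadget} and~\ref{sec:structure} we show that, for an absolute constant $C$, every admissible $w$ with
\begin{equation}\label{eq:range}
W_{\min}+C\kappa^8r^2~\le~w~\le~W_{\max}-C\kappa^8r^2
\end{equation}
is attained, by a tree that can be found in polynomial time. For $\kappa\le r^{1/10}$ this covers all but a vanishing fraction of the admissible values between the extremes, although the problem is still NP-complete for such sequences. Section~\ref{sec:gaps} shows that the upper margin must have order $r^2$ even for bounded $\kappa$.

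\section{The core of a tree}
\label{sec:core}
We exclude the trivial case in which at most one degree exceeds $1$. The \emph{weight} of a vertex $v$ is $\alpha_v=\deg(v)-1$, and the weight of a vertex set is the sum of its weights. The total weight is $A=r-2$, and we write
\[ f(t)~=~t\,(A-t). \]
The \emph{core} of $T$ is the tree induced by the non-leaves. An arbitrary tree $S$ on the non-leaves is a core if and only if every vertex $v$ has degree at most $\alpha_v+1$ in $S$. In particular, every path through all non-leaves is a core. The \emph{branches} at $v$ are the components of $S-v$, and an \emph{end vertex} is a vertex of degree one in $S$. We define
\begin{equation}\label{eq:F}
F(S)~=~\sum_{\{u,v\}}\alpha_u\alpha_v\,\dist(u,v)~=~\sum_{e\in E(S)}f(t_e),
\end{equation}
where $t_e$ is the weight of either component of $S-e$.

If an edge of $T$ cuts off $s$ vertices, then these have degree sum $2s-1$ and weight $s-1$. The edge lies on $s(r-s)=f(s-1)+r-1$ paths. Summing over the edges gives the following form of Wiener's classical edge formula:
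\begin{equation}\label{eq:WF}
W(T)~=~(r-1)^2+F(S)\qquad\mbox{for the core $S$ of $T$.}
\end{equation}
Hence we may work with $F$, whose extreme values over all cores we denote by $F_{\min}$ and $F_{\max}$. Every vertex set $I$ satisfies
\begin{equation}\label{eq:expand}
f\Big(\sum_{v\in I}\alpha_v\Big)~=~\sum_{v\in I}f(\alpha_v)-\sum_{\{u,v\}\subseteq I}2\alpha_u\alpha_v .
\end{equation}
So $q$ divides every term $f(t_e)$ in (\ref{eq:F}), and $W(T)$ is admissible.

Shi \cite{Sh} proved that a maximizing core is a path. We need a quantitative version, in which $\alpha_{\min}$ and $\alpha_{\max}$ denote the extreme weights of the non-leaves.

\begin{lemma}\label{le:straight}
Every tree $S$ on the non-leaves, whether a core or not, satisfies $F(S)\le F_{\max}$. If some vertex has at least three branches, and the second heaviest of them has weight $s$, then
\[ F(S)~\le~F_{\max}-s\cdot\max\{\alpha_{\min},\,A/2-2\alpha_{\max}\}. \]
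\end{lemma}
\proof
Let $v$ be such a vertex. Detach the second heaviest branch from $v$ and attach it to an end vertex $v'$ in the third heaviest branch. In (\ref{eq:F}) only the terms of the edges between $v$ and $v'$ change. If the side of such an edge that contains $v'$ had weight $t$, then its term grows by $f(t+s)-f(t)=s(A-s-2t)$. As $t$ is at most the weight of the third heaviest branch, we have $A-s-2t\ge\alpha_v$. For the last edge we also have $A-s-2t\ge A/2-2\alpha_{\max}$. Thus $F$ grows by at least the stated amount. Repeating the operation eventually produces a path, which is a core.
\qed

\medskip
For a path, $2F$ is the objective (\ref{eq:qap}) with $\beta_i=i$. By \cite[Theorem~3.2]{CSWW}, for any non-negative integer weights some optimal path is \emph{V-shaped}: its weights are first non-increasing and then non-decreasing. The dynamic program in \cite{CSWW} finds such a path in time polynomial in the number of weights and their sum.

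\section{Complexity of the exact problem}
\label{sec:complexity}
We reduce from the following restricted form of numerical three-dimensional matching, which Yu, Hoogeveen \& Lenstra \cite{YHL} proved to be strongly NP-complete.
\begin{quote}
{\sc Problem:} {\sc Permutation Sums}\\[1ex]
{\sc Input:} Integers $c_1,\ldots,c_k\in\{2,\ldots,2k\}$ with sum $k(k+1)$.\\[1ex]
{\sc Question:} Are there permutations $\lambda,\mu$ of $\{1,\ldots,k\}$ with $\lambda(j)+\mu(j)=c_j$ for all $j$?
\end{quote}
We first pass to the problem of ordering signed numbers so that the sum of the squared prefix sums is small. Dobler \& N\"ollenburg \cite{DN} prove strong NP-hardness for absolute values in place of squares. Like them, we use a lower bound that is tight only for a numerical matching, but squares require a different bound and different numbers.

Put $x_i=3k+i$, $y_i=5k+i$ and $z_i=8k+c_i$ for $1\le i\le k$. Let $U$ be the set of the $2k$ distinct numbers $x_i,y_i$, and let
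\[ X=\sum_{u\in U}u=\sum_{i=1}^kz_i\le10k^2,\qquad \Gamma=2\sum_{u\in U}u^2\le144k^3. \]
We introduce $5k$ \emph{steps}: the numbers $2u$ and $-u$ for $u\in U$, and the numbers $-z_1,\ldots,-z_k$. They add up to zero, and their absolute values are at most $12k$.

\begin{lemma}\label{le:steps}
The steps have an ordering whose prefix sums $P_j$ satisfy $\sum_jP_j^2\le\Gamma$ if and only if the instance of {\sc Permutation Sums} is solvable.
\end{lemma}
\proof
Given a solution, concatenate for $j=1,\ldots,k$ the blocks
\begin{equation}\label{eq:block}
-x,~~2x,~~-z_j,~~2y,~~-y\qquad\mbox{with $x=x_{\lambda(j)}$ and $y=y_{\mu(j)}$.}
\end{equation}
The prefix sums in this block are $-x,x,-y,y,0$, so that $\sum_jP_j^2=\Gamma$.

Conversely, take an ordering with $\sum_jP_j^2\le\Gamma$, and note that $P_0=P_{5k}=0$. Write $P^+=\max\{P,0\}$ and $P^-=\max\{-P,0\}$. If the $j$th step is $2u$, then $P_{j-1}^-+P_j^+\ge2u$. Hence
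\[ (P_{j-1}^-)^2+(P_j^+)^2~\ge~2u^2, \]
with equality only for $P_{j-1}=-u$ and $P_j=u$. Different positive steps use different terms of $\sum_jP_j^2=\sum_j(P_j^+)^2+\sum_j(P_j^-)^2$. So all these inequalities are tight, and all unused terms vanish. This means that step $2u$ leads from $-u$ to $u$, that a positive prefix sum occurs only directly after a positive step, and that a negative one occurs only directly before a positive step.

Consequently a negative step leads from $0$ to $-u$, or from $u$ to $0$, or from $u$ to $-u'$, where $u,u'\in U$. Since $U\subseteq(3k,6k]$, the steps of the third type are exactly those of length above $6k$, which are the steps $-z_j$. Each step $-u$ is of one of the first two types, and is therefore adjacent to the unique step $2u$. Hence no positive step is adjacent to two of the steps $-z_j$. These $k$ steps thus split $U$ into $k$ pairs with sums $z_1,\ldots,z_k$. As $8k<z_j\le10k$, each pair consists of some $x_i$ and some $y_{i'}$, which gives a solution.
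\qed

\medskip
If the numbers $\alpha_i$ sum to zero and $\beta_i=i$, then (\ref{eq:qap}) equals $-2\sum_jP_j^2$.

\begin{corollary}
If negative $\alpha_i$ are allowed, then the Wiener Max-QAP is strongly NP-hard, even for $\beta_i=i$.
\qed
\end{corollary}

We now construct a degree sequence. Fix $\eps>0$, and put $N=10^6k^5$ and $M=N^{\lceil2/\eps\rceil}$. For every step $\gamma$ we create a \emph{light} vertex of weight $N+\gamma\in[N/2,3N/2]$. We add $M$ \emph{heavy} vertices of weight $2N$, and the number of leaves that a tree with these degrees requires. The total weight is $A=NK$ with $K=5k+2M$, so $r$ is polynomial in $k$.

Consider a core that is a path. Its first $j$ vertices have weight $t_j=NK_j+P_j$, where $K_j$ counts the light ones once and the heavy ones twice, and $P_j$ is the sum of the steps of the light ones. Expanding (\ref{eq:F}) gives
\begin{equation}\label{eq:digits}
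F~=~N^2F_2+NF_1-F_0,
\end{equation}
where
\[ F_2=\sum_jK_j(K-K_j),\qquad F_1=\sum_jP_j(K-2K_j),\qquad F_0=\sum_jP_j^2. \]
Let $\Phi$ be the maximum of $F_2$ over all paths. This is a Wiener Max-QAP with weights $1$ and $2$, so the maximum is attained by a V-shaped path, in which the light vertices are consecutive. We compute $\Phi$ by trying the $M+1$ positions of the light block. Our target value is $w=(r-1)^2+F^*$ with
\[ F^*~=~N^2\Phi-2XN-\Gamma. \]

Suppose that {\sc Permutation Sums} has a solution. Place the light vertices consecutively so that $F_2=\Phi$, and order them as in (\ref{eq:block}). Then $F_0=\Gamma$. The non-zero prefix sums come in pairs $P_j=-u$, $P_{j+1}=u$ with $K_{j+1}=K_j+1$, and each pair contributes $-2u$ to $F_1$. Hence $F_1=-2X$ and $F=F^*$.

For the converse we must rule out carries between the digits in (\ref{eq:digits}).

\begin{lemma}\label{le:carry}
Every core with $F>F_{\max}-N^2/4$ is a path with $|F_1|\le N/100$ and $F_0\le N/100$.
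\end{lemma}
\proof
The core is a path by Lemma~\ref{le:straight}, because $\alpha_{\min}^2\ge N^2/4$. Let $i$ and $i'$ be the positions of the first and the last light vertex, and let $h$ be the last position in the first run of light vertices.

We claim that $A-2t_h\le2N$. This is clear if the path ends at $h$. Otherwise, swapping the vertices in positions $h$ and $h+1$ increases $t_h$ by some $\delta\in[N/2,3N/2]$, and changes $F$ by $\delta(A-2t_h-\delta)$. This change is less than $N^2/4$, which proves the claim.

As $t_h-t_i\le5kN$, we obtain $A-2t_i\le12kN$. By symmetry, $2t_{i'-1}-A\le12kN$. An index $j$ with $P_j\ne0$ satisfies $i\le j<i'$, and hence $|A-2t_j|\le12kN$. Since consecutive values $t_j$ differ by at least $N/2$, there are at most $25k$ such indices. Each of them has $|P_j|\le2X\le20k^2$ and
\[ |K-2K_j|~=~|A-2t_j+2P_j|/N~\le~13k. \]
Therefore $|F_1|\le6500k^4$ and $F_0\le10^4k^5$.
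\qed

\medskip
Applied to a maximizing core, the lemma gives $F_{\max}\le N^2\Phi+N^2/100$. Since $2X$ and $\Gamma$ are at most $N/100$, it follows that $F^*>F_{\max}-N^2/4$.

Now suppose that some core has $F=F^*$. Then Lemma~\ref{le:carry} applies to it. Reading (\ref{eq:digits}) modulo $N$ gives $F_0\equiv\Gamma$, and as both numbers lie in $[0,N)$ they are equal. The prefix sums of the steps, taken in the order of the light vertices, form a subsequence of the $P_j$. So by Lemma~\ref{le:steps} the instance of {\sc Permutation Sums} is solvable.

Our sequence has no degree $2$, so at least half of the vertices are leaves. Hence $\kappa=2N+1\le N^2\le r^{\eps}$. Membership in NP is evident, and we have proved the following theorem.

\begin{theorem}\label{th:hard}
For every fixed $\eps>0$, {\ewt} is NP-complete, even for instances with $\kappa\le r^{\eps}$ and $w\ge W_{\max}-r^{\eps}$.
\qed
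\end{theorem}

A routine dynamic program in the spirit of \cite{Go} shows that hardness requires many distinct degrees. For a sub-multiset $Y$ of the positive weights, consider the rooted forests on $Y$ with $j$ components in which each vertex $v$ has at most $\alpha_v$ children. We store all values of $\sum_vf(t_v)$ over these forests, where $t_v$ is the weight of the subtree rooted at $v$. The entries for $j\ge2$ are obtained by splitting off one component, and those for $j=1$ by removing the root. A core can be rooted at an end vertex, so the entry for the full multiset and $j=1$ lists all values of $F$. Every $Y$ is a partition of an integer below $r$, and there are $2^{O(\sqrt r)}$ such partitions.

\begin{observation}\label{ob:dp}
{\ewt} can be solved in time $2^{O(\sqrt r)}$, and in time $r^{O(p)}$ if there are only $p$ distinct degrees.
\qed
\end{observation}

\section{A gadget for adjusting the Wiener index}
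\label{sec:gadget}
We construct a branch with $O(\sqrt r)$ vertices whose rearrangements lower $F$ by every multiple of $q$ between $A^2/2$ and $A^2$. Producing small changes from second differences of $f$ is an idea found in \cite{Se} and, in systematic form, in the switches of \cite{BM}. Here all degrees have to be preserved, and the residues have to be controlled even if some degrees occur only once.

Throughout this section we assume that
\begin{equation}\label{eq:large}
r~\ge~C\kappa^8
\end{equation}
for a sufficiently large absolute constant $C$. The constants in the $O$-notation are absolute and do not depend on $C$. Put $m=\lceil2\sqrt A\,\rceil$.

A vertex of degree at least three is called \emph{branching}. The number of leaves is $2+\sum(\deg(v)-2)$, summed over the branching vertices, so there are at least $r/(2\kappa^2)$ of these. Some weight of at least $2$ therefore occurs at least $r/(2\kappa^3)\ge50m$ times. Let $a\ge2$ be the \emph{largest} weight that occurs at least $50m$ times, and put $D=2a^2$.

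For each positive weight that occurs, select two vertices of that weight, or one if there is only one. We call them the \emph{samples}. Let $b_1,\ldots,b_k$ with $k\le2\kappa$ be their weights, and let $B_i=b_1+\cdots+b_i$.

\begin{lemma}\label{le:gcd}
The greatest common divisor $q'$ of the numbers $f(b_i)$ and $f(B_i)$, $1\le i\le k$, equals $q$.
\end{lemma}
\proof
By (\ref{eq:expand}), $q$ divides $q'$. Clearly $q'$ divides every $f(\alpha_v)$, so it remains to show that $q'$ divides $2\alpha_u\alpha_v$ for $u\ne v$.

Fix a prime $p$, and let $e_1\le e_2$ be the two smallest $p$-adic valuations of the positive weights, counted with multiplicity. These are also the two smallest valuations among the samples. It suffices to find a multiple of $q'$ whose valuation is at most that of $2p^{e_1+e_2}$.

If $e_1<e_2$, then $A$ has valuation $e_1$. For a sample $b_i$ of valuation $e_2$, the number $f(b_i)$ then has valuation $e_1+e_2$. If $e_1=e_2$, let $b_i$ be the second sample of valuation $e_1$. Then $B_{i-1}$ has valuation $e_1$, and we take $f(B_{i-1})+f(b_i)-f(B_i)=2b_iB_{i-1}$.
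\qed

\medskip
A \emph{chain} is a path $u_1,\ldots,u_L$ of vertices of weight $a$. We place it on top of at most two rooted trees by joining their roots to $u_1$ and making $u_L$ the new root. The total weight $t$ of these trees is the \emph{load} of the chain.

For $2\le j\le L-1$, \emph{switch $j$} replaces the edge $u_{j-1}u_j$ by $u_{j-1}u_{j+1}$. In (\ref{eq:F}) only the term of the edge $u_ju_{j+1}$ changes, and $F$ decreases by the \emph{saving}
\begin{equation}\label{eq:saving}
f(t+ja)-f(a).
\end{equation}
This is a multiple of $q$, and it is non-negative because $a\le t+ja\le A-a$. Switches may be performed simultaneously, provided that no two of them are consecutive in the same chain. Their savings then add up. All chain vertices keep degree at most $3\le a+1$, so a core remains a core.

A \emph{short} chain has $2a(D+1)$ vertices. The \emph{long} chain has load $0$, and its number of vertices is the smallest multiple of $2a$ above $18m$. The weight of either kind of chain is a multiple of $D$. The gadget is assembled as follows.
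\begin{itemize}
\item $H_0$ is a short chain on top of the long chain.
\item For $1\le i\le k$, the tree $G_i$ is a short chain on top of the $i$th sample.
\item For $1\le i\le k$, the tree $H_i$ is a short chain on top of $H_{i-1}$ and $G_i$.
\end{itemize}
We put $H=H_k$. Its chains have $18m+O(\kappa^4)\le19m$ vertices altogether, so $H$ has at most $20m$ vertices and weight at most $20\kappa m$. A core \emph{contains} $H$ if one of its branches is a copy of $H$ that is attached by its root.

\begin{lemma}\label{le:tune}
Let $S$ be a core that contains $H$, and let $s$ be a multiple of $q$ with $A^2/2\le s\le A^2$. Then a core with value $F(S)-s$ exists and can be found in polynomial time.
\end{lemma}
\proof
In each short chain we use only the $D$ switches $2a,4a,\ldots,2aD$. Each of them saves $f(t)-f(a)$ modulo $D$, where $t$ is the load. The loads of the short chains are congruent to $0$, to the $b_i$, and to the $B_i$. Hence subsets of these switches realize every element of the subgroup of $\mathbb{Z}/D\mathbb{Z}$ generated by $f(a)$, the $f(b_i)$ and the $f(B_i)$. By Lemma~\ref{le:gcd} this subgroup contains all multiples of $q$. There are $O(\kappa^3)$ such switches, and each saves at most $20\kappa mA$. By (\ref{eq:large}) their total saving is at most $A^2/4$.

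In the long chain, switch $j$ saves $h(j)=f(ja)-f(a)$. Let $\mu_\nu=(3\nu+2)m$ for $1\le\nu\le5$, and let $h_0=2\sum_\nu h(\mu_\nu)$. This is a multiple of $q$, and $0\le h_0=O(\kappa mA)$, so $h_0\le A^2/4$. We claim that the long chain can save exactly $h_0+x$ for every multiple $x$ of $D$ in $[0,A^2]$.

Put $m'=\lceil m/a\rceil$. The switches $1+2ai$ with $1\le i\le m'$ lie in positions up to $3m$. Their savings
\[ g_i~=~Di\,(A-2a-Di) \]
are multiples of $D$. They satisfy $g_i\ge DiA/2$, and so $\sum_ig_i\ge DAm'^2/4\ge2A^2$. Moreover $g_1\le DA$ and $g_{i+1}-g_i\le DA$. One can pass from $I=\emptyset$ to $I=\{1,\ldots,m'\}$ by at most $m'^2$ moves, each of which inserts $1$ or replaces some $i$ by $i+1$. Stop at the first set $I$ for which $g(I):=\sum_{i\in I}g_i$ is at least $x+170D$. Then $z=(g(I)-x)/D$ is an integer with $170\le z\le A+170\le m^2$.

It is classical that such a $z$ is a sum of five positive squares. Indeed, $z-169$ is a sum of one to four positive squares by Lagrange's theorem, and
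\[ 169=13^2=12^2+5^2=12^2+4^2+3^2=10^2+8^2+2^2+1^2. \]
So let $z=p_1^2+\cdots+p_5^2$ with $1\le p_\nu\le m$. In addition to the switches given by $I$, perform the ten switches $\mu_\nu\pm p_\nu$. They lie between $4m$ and $18m$, and no two are consecutive. Since $h(\mu-p)+h(\mu+p)=2h(\mu)-Dp^2$, the total saving is $g(I)+h_0-Dz=h_0+x$, as claimed.

Finally, choose switches in the short chains whose total saving $y$ is congruent to $s-h_0$ modulo $D$; a table indexed by the residues finds them. Then $x=s-h_0-y$ is a multiple of $D$ in $[0,A^2]$, and the long chain saves the remaining amount $h_0+x$. All the searches involved take polynomial time.
\qed

\section{Structure of the set of attainable values}
\label{sec:structure}
We show that the gadget fits into an almost maximal and into an almost minimal core, and that one can travel between the two in small steps. In the three lemmas we keep assumption (\ref{eq:large}). Vertices of equal weight are interchangeable throughout.

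\begin{lemma}\label{le:high}
Some core $S^+$ contains $H$ and satisfies $F(S^+)\ge F_{\max}-O(\kappa^3r^2)$.
\end{lemma}
\proof
Start from a V-shaped maximizing path. The vertices of weight at least $a$ can be split into an initial and a final segment. One of them, say the initial one, contains at least $25m$ vertices of weight $a$. By the choice of $a$, fewer than $50\kappa m$ vertices are heavier than $a$. So the first $75\kappa m$ vertices include at least $25m$ of weight $a$.

Move the samples to the front by $O(\kappa r)$ swaps of adjacent vertices. A swap changes a single $t_e$ by at most $\kappa$, and hence changes $F$ by at most $\kappa A$. The total loss is $O(\kappa^2r^2)$.

Now an initial segment with $O(\kappa m)$ vertices and weight $O(\kappa^2m)$ contains all vertices needed for $H$. Rearrange it into $H$, followed by a path that leads from the root of $H$ to the rest of the core. This affects $O(\kappa m)$ terms of (\ref{eq:F}), each of which was $O(\kappa^2mA)$. The loss is $O(\kappa^3r^2)$.
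\qed

\begin{lemma}\label{le:low}
Some core $S^-$ contains $H$ and satisfies $F(S^-)\le F_{\min}+O(\kappa^6r^2)$.
\end{lemma}
\proof
Number the vertices $v_1,\ldots,v_r$ by non-increasing degree. The \emph{greedy tree} has root $v_1$, and for $j=1,2,\ldots$ the vertex $v_j$ takes as children as many of the next unused vertices as its degree requires. This tree attains $W_{\min}$ \cite{Wa,Zh}. We use two of its properties.

First, the children of a branching vertex $v_j$ have index at least $2j$. So branching vertices have depth at most $\log_2r$. It also follows that the later half of the vertices of weight $a$ is an antichain, meaning that none of them is an ancestor of another.

Second, once all branching vertices have taken their children, the vertices of degree two extend the pendant paths in cyclic order. There is one such path for each leaf, so each contains at most $\kappa$ vertices of degree two. In particular, the greedy tree has diameter $O(\log r+\kappa)$.

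Choose the vertex set $Z$ of $H$ so that all its members except the samples lie in the antichain. Let $U$ consist of the last $(\kappa+1)|Z|$ branching vertices. By (\ref{eq:large}) there are more branching vertices than this, so the root is not in $U$. Let $U^*$ consist of $U$ and all its descendants in the core. The vertices of $U^*\setminus U$ have degree two and lie on at most $\kappa|U|$ pendant paths. Hence the size and the weight of $Z\cup U^*$ are both $O(\kappa^3m)$.

Delete $U^*$ from the core of the greedy tree, which leaves a tree. Then replace the remaining vertices $z\in Z$, one after the other, by paths of $\kappa$ unused vertices of $U\setminus Z$. The neighbors of $z$ are joined to distinct vertices of its path, so these vertices get degree at most three. Finally build $H$ from $Z$, and connect its root to an end vertex of the current tree by a path through all unused vertices of $U^*\setminus Z$. The result is a core $S^-$ that contains $H$.

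A path in the greedy tree contains at most two vertices of the antichain and at most $2\kappa$ samples. So distances between vertices outside $Z\cup U^*$ grow by $O(\kappa^2)$, which adds $O(\kappa^2A^2)$ to the first sum in (\ref{eq:F}). The diameter of $S^-$ is $O(\kappa^3m)$. The pairs that meet $Z\cup U^*$ therefore contribute $O(\kappa^3m\cdot A\cdot\kappa^3m)=O(\kappa^6r^2)$.
\qed

\begin{lemma}\label{le:walk}
Any two cores that contain $H$ are connected by a sequence of $O(r^2)$ such cores, in which consecutive values of $F$ differ by at most $A^2/4$.
\end{lemma}
\proof
Every term of (\ref{eq:F}) lies in $[0,A^2/4]$, so it suffices to change one term at a time.

Take a longest path in the core that starts at the root of $H$ and avoids the rest of $H$. Suppose that it misses some core vertex outside $H$. Then such a vertex $y$ is adjacent to an inner vertex $x$ of the path. Let $x'$ be the successor of $x$ on the path, and let $y'\ne x$ be a neighbor of $y$ in the full tree, possibly a leaf. Replace the edges $xx'$ and $yy'$ by $yx'$ and $xy'$. This preserves all degrees, changes only the term of the edge $xy$, and lengthens the path.

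After fewer than $r$ such moves, the core consists of $H$ followed by a path. Two cores of this form are connected by $O(r^2)$ swaps of adjacent path vertices, each of which changes one term.
\qed

\begin{theorem}\label{th:interval}
There is an absolute constant $C$ with the following property. For every degree sequence, an integer $w$ with
\[ W_{\min}+C\kappa^8r^2~\le~w~\le~W_{\max}-C\kappa^8r^2 \]
is the Wiener index of a tree with this degree sequence if and only if it is admissible. In that case such a tree can be found in polynomial time.
\end{theorem}
\proof
Necessity was shown in Section~\ref{sec:core}. Let $w$ be admissible, and put $F^*=w-(r-1)^2$. Since $W_{\max}\le r^3$, the existence of $w$ implies (\ref{eq:large}). For large $C$, Lemmas~\ref{le:high} and~\ref{le:low} give $F(S^-)\le F^*$ and $F(S^+)\ge F^*+A^2$.

Travel from $S^-$ to $S^+$ as in Lemma~\ref{le:walk}, and stop at the first core $S$ with $F(S)\ge F^*+A^2/2$. Then $s=F(S)-F^*$ is a multiple of $q$ between $A^2/2$ and $3A^2/4$. Lemma~\ref{le:tune} turns $S$ into a core with value $F^*$. All the constructions take polynomial time.
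\qed

\medskip
Every core that is a path has at least $A/(2\kappa)-1$ edges with $A/4\le t_e\le3A/4$. The diameter of the greedy tree shows that $W_{\min}=O(r^2(\log r+\kappa))$. For $\kappa\le r^{1/10}$ and large $r$ we thus have $W_{\max}-W_{\min}=\Omega(r^3/\kappa)$, which gives the second part of the following statement.

\begin{corollary}
The trees with a given degree sequence have $(W_{\max}-W_{\min})/q+O(\kappa^8r^2)$ distinct Wiener indices. If $\kappa\le r^{1/10}$, then they miss only a fraction $O(r^{-1/10})$ of the admissible values between $W_{\min}$ and $W_{\max}$.
\qed
\end{corollary}

The number of leaves cannot be left out of the definition of $\kappa$. A tree with three leaves and legs of lengths $\ell_1,\ell_2,\ell_3$ has Wiener index $\binom{r+1}{3}-\ell_1\ell_2\ell_3$. For large $r$ its degree sequence has $q\le2$ and a range of length $\Theta(r^3)$, but only $O(r^2)$ non-isomorphic realizations.

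\section{Gaps below the maximum}
\label{sec:gaps}
Consider the degree sequences whose non-leaves are a vertex $x$ of weight $16$, a vertex $y$ of weight $11$, a vertex $z$ of weight $4$, and a large number of vertices of weight $15$. Here $\kappa=17$. The modulus $q$ divides $2\cdot4\cdot11$, and so it is coprime to $15$.

\begin{lemma}\label{le:line}
Let $\eta=10^{-10}$, let $A$ be sufficiently large, and let $S$ be a core with $F(S)\ge F_{\max}-\eta A^2$. Then $y$ lies on the path from $x$ to $z$, or $z$ lies on the path from $x$ to $y$.
\end{lemma}
\proof
Suppose that a vertex has at least three branches. By Lemma~\ref{le:straight}, all of them but the heaviest weigh at most $3\eta A$. As there are at most $17$ branches, the heaviest weighs more than $0.9A$.

Let $\sigma(v)=\sum_u\alpha_u\dist(u,v)$, and root $S$ at a vertex $c$ that minimizes $\sigma$. A step into a branch of weight $t$ changes $\sigma$ by $A-2t$. So all branches at $c$ weigh at most $A/2$. The weights $t$ decrease strictly along a downward path, and therefore a vertex $v$ of depth $j$ satisfies
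\begin{equation}\label{eq:depth}
j(j-1)~\le~\sigma(v)-\sigma(c)~\le~jA.
\end{equation}

By the first paragraph, $c$ has exactly two branches, and each weighs at least $A/2-16$. Put $J=\lfloor A/100\rfloor$. By induction on $j=1,\ldots,J$, a vertex of depth $j$ has a subtree of weight at least $A/2-16j\ge A/3$, hence no branch heavier than $0.9A$, and hence exactly one child. The vertices of depth at most $J$ thus form a path $Q$, and they all have degree two in $S$.

If $\delta=\alpha_u-\alpha_v>0$, then exchanging the positions of $u$ and $v$ changes $F$ by $\delta(\sigma(v)-\sigma(u))-\delta^2\dist(u,v)$. By Lemma~\ref{le:straight} this is at most $\eta A^2$. Since $1\le\delta\le12$, we get
\begin{equation}\label{eq:swap}
\sigma(v)~\le~\sigma(u)+\eta A^2+12A\qquad\mbox{whenever $\alpha_u>\alpha_v$.}
\end{equation}
One of the five vertices of depth at most $2$ has weight $15$. Comparing it with $y$ and $z$ in (\ref{eq:swap}) gives $\sigma(y),\sigma(z)\le\sigma(c)+2\eta A^2$. By (\ref{eq:depth}), both $y$ and $z$ have depth at most $\sqrt{2\eta}\,A+1<A/20000$.

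One of the four vertices of depth $J-1$ or $J$ has weight $15$. Comparing it with $x$ gives
\[ \sigma(x)-\sigma(c)~\ge~(J-1)(J-2)-2\eta A^2~\ge~A^2/20000, \]
so $x$ has depth at least $A/20000$.

Thus $y$ and $z$ lie on $Q$, and $Q$ extends to a path that contains $x$. As $x$ is deeper than both $y$ and $z$, it does not lie between them.
\qed

\medskip
Modulo $15$, only the three pairs among $x,y,z$ contribute to $F$. In the two cases of the lemma we obtain, respectively,
\[ F\equiv240\,\dist(x,y)+108\,\dist(y,z)\qquad\mbox{and}\qquad F\equiv240\,\dist(x,z)+220\,\dist(y,z). \]
In the first case $F$ is divisible by $3$, and in the second by $5$. So near the maximum, no multiple of $q$ that is coprime to $15$ is attained.

\begin{theorem}\label{th:gaps}
There are arbitrarily long degree sequences with $\kappa=17$ for which at least $8$ out of any $15$ consecutive admissible values between $W_{\max}-10^{-10}(r-2)^2$ and $W_{\max}$ are not attained. Hence the factor $r^2$ in the upper margin of Theorem~\ref{th:interval} cannot be replaced by $o(r^2)$.
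\qed
\end{theorem}

\section{Conclusions}
For a degree sequence with small $\kappa$, the attainable Wiener indices fill a residue class except in two thin margins. The upper margin can have quadratic width, and deciding which of its values are attained is NP-complete, although the maximum itself is easy to compute.

We have not optimized the exponent $8$ in (\ref{eq:range}). Theorem~\ref{th:interval} says nothing once $\kappa$ exceeds $r^{1/8}$, and it would be interesting to know how few leaves suffice for almost all admissible values to be attained. We also do not know whether the lower margin can have quadratic width for bounded $\kappa$, or whether hard instances occur close to $W_{\min}$.

Finally, the exponent in Observation~\ref{ob:dp} grows with the number of distinct degrees. Is {\ewt} fixed-parameter tractable with respect to the maximum degree?

\end{document}
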